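# Replacing Historical Trajectories by One Softmax Policy: Exploration and Global Convergence in Linear MDPs with Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of its history a policy optimization method must keep. To our knowledge, every algorithm proved to explore general linear MDPs efficiently stores past trajectories, a list of policies, or a $d\times d$ matrix, where $d$ is the feature dimension. We show that none of these is needed. In a discounted linear MDP with finitely many actions, one softmax policy with $d$ parameters can reproduce the state occupancy of any mixture of past policies to any accuracy. Our algorithm, DNPG, uses such a policy in place of a replay buffer and carries only $\widetilde O(d)$ bits from one trajectory to the next. With no simulator and no coverage assumption, it finds an $\varepsilon$-optimal policy with probability $0.9$ from $\widetilde O(\mathrm{poly}(d,\frac1{1-\gamma})/\varepsilon^2)$ trajectories. The memory and the dependence on $\varepsilon$ are optimal up to logarithms. The polynomial has large degree.

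## 1 Introduction

Reinforcement learning methods save interaction by remembering their past, and they pay for it in storage and computation. The reuse-based natural policy gradient of Lin, Wang and Zhou [1] shows these costs clearly. It keeps a window of trajectories, needs ratios of occupancy measures to reweight them, and inverts a Fisher matrix. Its guarantees, like the later finite-time results in [2, 3], concern stationary points.

Methods that explore and reach a global optimum lean on history even more. In linear MDPs, LSVI-UCB [4] stores all data and a Gram matrix. Policy cover methods [5, 7] store lists of policies. Optimistic NPG [6] uses fresh data but keeps covariance matrices for its bonuses. Closest to our aim, Zanette and Wainwright [8] replay stored policies in place of stored trajectories, but still maintain $d\times d$ matrices.

All of these methods use at least order $d^2$ numbers. Linear memory is known to suffice in the tabular case [9], while parity learning and convex optimization provably lose efficiency when memory is close to linear [10, 11]. This leads to our question: can an agent explore efficiently while remembering little more than the parameters of one policy?

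**Contributions.** For discounted linear MDPs with finitely many actions, we (i) show that a mixture of past policies can be distilled into one softmax policy with nearly the same state occupancy; (ii) learn, without rewards, one softmax policy that covers all policies up to mass $\varepsilon$; and (iii) find an $\varepsilon$-optimal policy with $\widetilde O(d)$ bits between trajectories and polynomial sample complexity at the rate $\varepsilon^{-2}$. We know of no earlier polynomial guarantee for this problem with subquadratic memory.

## 2 Methodology

Consider a discounted MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma,\rho_0)$ with a measurable state space and a finite set of $A\ge2$ actions. Put $H=1/(1-\gamma)$. The learner can only start a trajectory from $\rho_0$, act, and stop. Its *memory* is the number of bits it carries from one trajectory to the next. Arithmetic within a trajectory is exact.

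Let $\mathcal F$ be the set of measurable $f:\mathcal S\to[0,1]$. We write $|\cdot|$ for the Euclidean norm and $mf=\int f\,dm$ for a measure $m$.

**Assumption 1 (Linear MDP [4]).** There is a known feature map $\phi$ into the unit ball of $\mathbb R^d$ such that every $f\in\mathcal F$ has a vector $u_f$ with

$$\mathcal Pf(s,a)=\langle\phi(s,a),u_f\rangle,\qquad |u_f|\le\sqrt d. \tag{1}$$

A reward is *linear* if its realizations lie in $[0,1]$ and its mean is $r=\langle\phi,u_r\rangle$ with $|u_r|\le\sqrt d$. For example, paying $b(s')$ on arrival at $s'$, with $b\in\mathcal F$, is a linear reward with mean $\mathcal Pb$.

**Discounted occupancy measure and values.** For a possibly history-dependent policy $\beta$, let $d^\beta$ be the law of $(s_\tau,a_\tau)$, where $\tau$ is an independent geometric time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. The same symbol denotes its state marginal. The normalized return is $\eta(\beta)=\mathbb E_{d^\beta}r$. With $x^\beta=\mathbb E_{d^\beta}\phi$,

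$$d^\beta f=(1-\gamma)\rho_0f+\gamma\langle x^\beta,u_f\rangle,\qquad f\in\mathcal F. \tag{2}$$

A mixture of policies picks one component at the start of each trajectory, so occupancies mix linearly.

For stationary $\pi$, let $P_\pi$ be its state kernel and $D_\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t$, so that $d^\pi=\rho_0D_\pi$. Every $\beta$ has the same occupancy as the stationary policy $\pi(a|s)=d^\beta(a|s)$, since both state marginals are fixed points of the contraction $m\mapsto(1-\gamma)\rho_0+\gamma mP_\pi$.

We normalize $V^\pi$ and $Q^\pi$ by $1-\gamma$ as well. For a linear reward,

$$Q^\pi=(1-\gamma)r+\gamma\mathcal PV^\pi=\langle\phi,w^\pi\rangle,\qquad |w^\pi|\le\sqrt d.$$

Averages over $a\sim\pi(\cdot|s)$ are written $\phi(s,\pi)$ and $r_\pi(s)$.

Set $\ell(s,u)=\max_a|\langle\phi(s,a),u\rangle|$ and $\|u\|_m=\int\ell(s,u)\,m(ds)$. We fix a stationary policy $\kappa$ and a number $\Gamma\ge1$ with

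$$\ell(s,u)\le\Gamma\,\mathbb E_{a\sim\kappa(\cdot|s)}|\langle\phi(s,a),u\rangle|\qquad\text{for all }s,u. \tag{3}$$

### 2.1 Natural Policy Gradient with Greedy Steps

Let $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$. For this class, the Q-NPG form of natural policy gradient adds to $\theta$ a multiple of the coefficient $w$ obtained by regressing $Q$ on $\phi$ [14, 15]. We use its infinite-step limit, which is approximate policy iteration. The new policy $\mathrm{greedy}(w)$ maximizes $\langle\phi(s,a),w\rangle$, with ties broken in a fixed order.

**Parameters.** Fix $\varepsilon\in(0,1/4]$. For an integer $L\ge2$, define

$$J=\lceil HL\rceil,\quad N=16dL,\quad K=NJ,\quad G=7\Gamma JK,\quad C=300dG^2,$$

$$\lambda=\frac{\varepsilon}{10C\Gamma H^2J^2\sqrt d},\qquad \zeta=\frac{\lambda}{4CHJG},\qquad \chi=\frac{\zeta}{60K}.$$

Take the least $L$ for which $\chi\ge2^{-L}$. Then $L=O(\log(dH\Gamma/\varepsilon))$ and $\gamma^J\le\zeta\le\lambda/4$.

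Put $T_1=\lceil64\Gamma^2d/\chi^2\rceil$. Let $\mathrm{rd}(\cdot)$ be unbiased random rounding of each coordinate to a neighboring multiple of $2^{-p}$, where $p$ is the least integer with $2^{-p}\sqrt d\le\chi/(2T_1)$. Rounding moves a vector by at most $\chi/(2T_1)<10^{-3}$.

**Critic$(\theta,\pi,r)$.** Start from $w_0=0$. At step $t$, draw $s\sim d^{\pi_\theta}$, play $a\sim\kappa(\cdot|s)$, and continue the trajectory with $\pi$. Let $y$ be the reward received a fresh geometric time after $(s,a)$, so that $\mathbb E[y|s,a]=Q^\pi(s,a)$. Set

$$w_t=\mathrm{rd}\Big(w_{t-1}+\tfrac14\big(y-\langle\phi(s,a),w_{t-1}\rangle\big)\phi(s,a)\Big).$$

Return the average of $w_0,\dots,w_{T_1-1}$.

### 2.2 DNPG: Distilling Historical Trajectories

Two more stochastic gradient routines replace the buffer and the inverse matrix. Like Critic, they use each trajectory once.

**Distill$(\beta)$** fits a softmax policy to $\beta$. Let

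$$k_0=\lceil\log_2(8dH^2\log A/\chi^2)\rceil,\qquad T_2=\lceil576(k_0+1)^2dH^2/\chi^2\rceil,\qquad\theta^0=0.$$

For $k=0,\dots,k_0$, set $\sigma_k=2^{k-k_0}$, $z_1=\theta^k$ and $S_0=0$. For $t=1,\dots,T_2$, draw $(s,a)\sim d^\beta$ and set

$$S_t=S_{t-1}+\mathrm{rd}\big(\phi(s,\pi_{z_t})-\phi(s,a)\big),\qquad z_{t+1}=\theta^k-\frac{S_t}{\sigma_kt}.$$

Stage $k$ ends with $\theta^{k+1}=z_{T_2+1}$. Return $\theta^{k_0+1}$.

**Probe$(\theta)$** draws a vector that tends to be large in directions $\pi_\theta$ rarely visits. Let $h=10^{-3}$, $T_3=\lceil2\cdot10^5d^2/\lambda^2\rceil$ and $v_0=0$. Draw $t^*$ uniformly from $\{1,\dots,T_3\}$. For $t=1,\dots,t^*$, draw $s\sim d^{\pi_\theta}$ and $Z_t\sim\mathcal N(0,I_d)$, and set

$$Y_t=v_{t-1}+\sqrt{2h}\,Z_t,\qquad v_t=\mathrm{rd}(Y_t-hg_t),$$

where $g_t$ is a subgradient of $u\mapsto\ell(s,u)+\lambda|u|$ at $Y_t$. Return $0$ as soon as some $|v_t|$ exceeds $T_3\sqrt d$. Otherwise return $v_{t^*}$.

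For stationary $\pi'$ and $\pi$, the *relay* $\pi'\triangleright\pi$ draws a time uniformly from $\{0,\dots,J-1\}$. It follows $\pi'$ before that time, $\kappa$ at that time, and $\pi$ afterwards.

**Algorithm (DNPG).**

*Exploration.* Set $\theta=0$ and repeat the following round $N$ times.

1. Set $u=\mathrm{Probe}(\theta)$ and $b(s)=\min\{1,\lambda\ell(s,u)/(11d)\}$.
2. Set $\theta'=\theta$ and $\pi_0=\mathrm{greedy}(0)$. For $j=1,\dots,J$, set
$$\pi_j=\mathrm{greedy}\big(\mathrm{Critic}(\theta,\pi_{j-1},\mathcal Pb)\big),$$
$$\theta'\leftarrow\mathrm{Distill}\Big(\big(1-\tfrac1{2K}\big)\pi_{\theta'}+\tfrac1{2K}(\pi_\theta\triangleright\pi_j)\Big).$$
3. Set $\theta\leftarrow\theta'$.

*Planning.* Run step 2 once more, with the true reward in place of $\mathcal Pb$ and without Distill. Output $\widehat\pi=\pi_J$.

**Practical note on $\kappa$.** Uniform actions satisfy (3) with $\Gamma=A$. DNPG then uses $O(dA)$ operations per transition and $O(d)$ numbers even within a trajectory.

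Alternatively, let $\kappa(\cdot|s)$ be uniform on a 2-approximate barycentric spanner of $\{\phi(s,a)\}_a$ [16]. This is a set of at most $d$ of these vectors that generates the rest with coefficients in $[-2,2]$, so $\Gamma=2d$. The spanner is computed in polynomial time at no more than one state per trajectory. Its scratch space may be quadratic, but is discarded at once.

## 3 Theoretical Results

We state one guarantee for each phase. The notation $\widetilde O$ hides powers of $\log(dH\Gamma\log A/\varepsilon)$.

**Theorem 1 (One Policy Covers All Policies).** *Under Assumption 1, with probability at least $0.9$, the exploration phase ends with a vector $\theta$ such that*

$$d^\beta(S)\le 2C\,d^{\pi_\theta}(S)+\varepsilon$$

*for every policy $\beta$ and every measurable $S\subseteq\mathcal S$. Here $C=\widetilde O(\Gamma^2d^3H^4)$.*

**Discussion.** Truncating the state importance ratio $d^\beta/d^{\pi_\theta}$ at $2C$ loses at most $\varepsilon$ of the mass, whatever the target $\beta$. The full version of [1] controls such ratios by assuming that all occupancies in its policy class are bounded below. Theorem 1 learns a suitable behavior policy without observing any reward.

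**Theorem 2 (Global Convergence with Near-Linear Memory).** *Under Assumption 1 and for any linear reward, DNPG satisfies $\eta(\widehat\pi)\ge\sup_\beta\eta(\beta)-\varepsilon$ with probability at least $0.9$. It uses*

$$\widetilde O\big(\mathrm{poly}(d,H,\Gamma)/\varepsilon^2\big)$$

*trajectories, each of expected length at most $2H$. Between trajectories it holds at most six $d$-vectors and a constant number of counters, which take*

$$O\big(d\log(dH\Gamma\log A/\varepsilon)\big)\text{ bits}.$$

*One can always take $\Gamma=\min\{A,2d\}$.*

**Discussion.** The rate $\varepsilon^{-2}$ is already necessary for a two-armed bandit.

Memory $\Omega(d)$ is also necessary, even for $\varepsilon=1/4$, when the output policy is determined by the final memory state. For even $d$, take $d/2$ absorbing states, two actions, one-hot features and uniform $\rho_0$. In each state, pay $1$ for one randomly chosen action and $0$ for the other. By Hoeffding's inequality, a fixed policy has return at least $3/4$ with probability at most $e^{-d/16}$. Success with $M$ bits therefore requires $2^Me^{-d/16}\ge0.9$.

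Our proof gives $\widetilde O(\Gamma^{14}d^{19}H^{37}/\varepsilon^2)$ trajectories. This is far above the best bounds with unrestricted memory, and we have not optimized the exponents.

## 4 Proofs

The proof compares two facts. A dimension count shows that few rounds can reach anything new. On the other hand, while coverage is incomplete, a round with a successful Probe must reach something new.

Several ingredients have earlier sources:

- Lemma 1 builds on feature matching [12], and its optimizer is a form of recursive regularization [17]. Imitating the return of an arbitrary expert by a softmax-linear policy is studied in [13].
- Probe is related to random-network and Langevin exploration [20, 21], and its sampling analysis follows [19].
- Determinant counting is standard [4, 5], and truncated comparison policies appear in [7].

### 4.1 The Three Routines

**Lemma 1 (Distillation).** *For every policy $\beta$, the output $\theta$ of Distill$(\beta)$ satisfies $\mathbb E\sup_{f\in\mathcal F}|d^{\pi_\theta}f-d^\beta f|\le\chi$.*

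*Proof.* Let $\mathcal L(\theta)=-\mathbb E_{d^\beta}\log\pi_\theta(a|s)$. This function is nonnegative, convex and 1-smooth. Also $\mathcal L(0)=\log A$ and $\nabla\mathcal L(\theta)=\mathbb E_{d^\beta}\phi(s,\pi_\theta)-x^\beta$.

Fix $f\in\mathcal F$ and let $V=D_{\pi_\theta}f\in\mathcal F$. Integrating $V=(1-\gamma)f+\gamma P_{\pi_\theta}V$ against $d^\beta$ gives

$$d^\beta V=(1-\gamma)d^\beta f+\gamma\langle\mathbb E_{d^\beta}\phi(s,\pi_\theta),u_V\rangle.$$

Subtract (2), applied to $V$, and use $\rho_0V=d^{\pi_\theta}f$. We obtain

$$d^{\pi_\theta}f-d^\beta f=\gamma H\langle\nabla\mathcal L(\theta),u_V\rangle. \tag{4}$$

So a small gradient suffices, even if $\pi_\theta$ predicts the actions of $\beta$ poorly. It remains to show $\mathbb E|\nabla\mathcal L(\theta)|\le\chi/(H\sqrt d)$.

Let $c_k$ minimize $\mathcal L(z)+\frac{\sigma_k}2|z-\theta^k|^2$. Stage $k$ is stochastic gradient descent on this function with step sizes $1/(\sigma_kt)$. The increments of $S_t$ have norm at most 3, so $\sigma_k|z_t-\theta^k|\le3$. Hence the stochastic gradients have norm at most 6.

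Condition on $\theta^k$ and put $a_t=\mathbb E|z_t-c_k|^2$. Strong convexity gives

$$a_{t+1}\le(1-2/t)\,a_t+36/(\sigma_kt)^2.$$

By induction $a_{t+1}\le36/(\sigma_k^2t)$, and therefore

$$\mathbb E|\theta^{k+1}-c_k|\le6/(\sigma_k\sqrt{T_2}). \tag{5}$$

Write $e_k=\nabla\mathcal L(c_k)=\sigma_k(\theta^k-c_k)$. Since $\frac{\sigma_0}2|c_0|^2\le\mathcal L(0)$, we have $|e_0|^2\le2\sigma_0\log A$.

For $k\ge1$ put $y_k=\sigma_k(\theta^k-c_{k-1})$, so that $y_k-e_k=\sigma_k(c_k-c_{k-1})$. Monotonicity of $\nabla\mathcal L$ gives $\langle e_k-e_{k-1},y_k-e_k\rangle\ge0$. Thus $e_k$ lies in the ball with diameter $[e_{k-1},y_k]$, and $|e_k|\le|e_{k-1}|+|y_k|$.

By (5), $\mathbb E|y_k|\le12/\sqrt{T_2}$. Smoothness and (5) with $\sigma_{k_0}=1$ now yield

$$\mathbb E|\nabla\mathcal L(\theta^{k_0+1})|\le\sqrt{2\sigma_0\log A}+\frac{12(k_0+1)}{\sqrt{T_2}}\le\frac{\chi}{H\sqrt d}.\qquad\square$$

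**Lemma 2 (Critic).** *Let $\mu=d^{\pi_\theta}$. For stationary $\pi$ and a linear reward, the output $w$ of Critic satisfies $\mathbb E\|w-w^\pi\|_\mu\le\chi$.*

*Proof.* We use the following case of [18, Theorem 1]. Suppose the pairs $(\phi_t,y_t)$ are i.i.d. with $|\phi_t|\le1$, and a least-squares solution $w^*$ has residuals bounded by 1. Then the average $\bar w$ of the first $T$ unrounded iterates, started at 0 with step size $1/4$, satisfies

$$\mathbb E\langle\phi,\bar w-w^*\rangle^2\le4(\sqrt d+|w^*|)^2/T,$$

where $\phi$ is an independent copy of $\phi_t$. A singular second-moment matrix is handled by restricting to its range.

Take $w^*=w^\pi$. By (3) and Jensen's inequality, $\mathbb E\|\bar w-w^\pi\|_\mu\le4\Gamma\sqrt{d/T_1}\le\chi/2$.

Each update is nonexpansive in $w$, and the data do not depend on the iterates. Rounding therefore moves the output by at most $T_1\cdot\chi/(2T_1)=\chi/2$ in Euclidean norm, and $\|\cdot\|_\mu\le|\cdot|$. $\square$

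**Lemma 3 (Probe).** *Let $\mu=d^{\pi_\theta}$, let $U(u)=\|u\|_\mu+\lambda|u|$, and let $U^*$ be the dual norm of $U$. For each fixed $x$ with $|x|\le1$, with probability at least $1/2$ the output of Probe satisfies*

$$U(u)\le11d\qquad\text{and}\qquad|\langle x,u\rangle|\ge U^*(x)/4-1. \tag{6}$$

*Proof.* First let $Y$ have density $\nu\propto e^{-U}$. Since $U$ is a norm, $U(Y)$ has the Gamma$(d,1)$ law. Hence $\Pr(U(Y)>10d)\le0.1$ and $\mathbb E|Y|^2\le2d^2/\lambda^2$.

If $x\ne0$, choose $v$ with $U(v)=1$ and $\langle x,v\rangle=U^*(x)$. On any line $y+tv$, the conditional density $\psi$ of $t$ satisfies $\psi(t')\ge\psi(t)e^{-|t-t'|}$. Integrating over $t'$ gives $\psi\le1/2$. The event $|\langle x,Y\rangle|<U^*(x)/4$ meets this line in a $t$-interval of length $1/2$, so it has probability at most $1/4$. If $x=0$, this event is empty.

Next we compare $Y_{t^*}$ with $Y$, ignoring the early return for now. We identify random vectors with their laws. Write $W$ for the 2-Wasserstein distance and $\mathrm{Ent}(m)=\int m\log m$. The heat-flow inequality [19, Lemma 5] states that, for laws with finite second moments and $m'=m*\mathcal N(0,2hI_d)$,

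$$2h\,[\mathrm{Ent}(m')-\mathrm{Ent}(\nu)]\le W^2(m,\nu)-W^2(m',\nu).$$

We apply it with $m=v_{t-1}$ and $m'=Y_t$.

Write $v_t=Y_t-h\tilde g_t$. Then $|\tilde g_t|\le3$ and $\mathbb E[\tilde g_t|Y_t]\in\partial U(Y_t)$. Couple $Y_t$ optimally with $Y$, and draw $\tilde g_t$ independently of $Y$ given $Y_t$. Convexity of $U$ gives

$$2h\,[\mathbb EU(Y_t)-\mathbb EU(Y)]\le W^2(Y_t,\nu)-W^2(v_t,\nu)+9h^2.$$

The two left sides add up to $2h\,\mathrm{KL}(Y_t\|\nu)$. Summing over $t\le T_3$ and using convexity of KL,

$$\mathrm{KL}(Y_{t^*}\|\nu)\le\frac{2d^2}{2h\lambda^2T_3}+\frac{9h}2\le0.01.$$

By Pinsker's inequality, the total variation distance is below $0.08$.

Finally, $\mathbb E\max_t|v_t|\le T_3(3h+\sqrt{2hd})\le0.05\,T_3\sqrt d$, so an early return has probability at most $0.05$. The four failure probabilities total less than $1/2$. Since $|v_{t^*}-Y_{t^*}|\le3h$, (6) follows. $\square$

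### 4.2 Greedy Steps under Partial Coverage

**Lemma 4 (Relay).** *Let $\pi',\pi$ be stationary, $m=d^{\pi'}$ and $\beta=\pi'\triangleright\pi$. For all $f\in\mathcal F$,*

$$H\,mD_\pi f\le mf+\Gamma J(d^\beta f+\gamma^J),\qquad \gamma\|u_f\|_m\le\Gamma J(d^\beta f+\gamma^J).$$

*Proof.* Counting only the states visited after the switch,

$$d^\beta f\ge\frac\gamma J\sum_{t<J}\gamma^t\rho_0P_{\pi'}^tP_\kappa D_\pi f\ge\frac{\gamma H}J\big(mP_\kappa D_\pi f-\gamma^J\big).$$

As $H\le J$, this gives $\gamma H\,mP_\kappa D_\pi f\le J(d^\beta f+\gamma^J)$.

For $g\in\mathcal F$ we have $\langle\phi,u_g\rangle\ge0$, so (3) gives $P_\pi g\le\ell(\cdot,u_g)\le\Gamma P_\kappa g$. The first claim now follows from $HD_\pi f=f+\gamma HP_\pi D_\pi f$. The second follows from $f\le HD_\pi f$. $\square$

Call a finite nonnegative measure $q$ a *subflow* of a stationary policy $\pi$ if

$$q\le\bar q:=(1-\gamma)\rho_0+\gamma qP_\pi.$$

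It is the occupancy of an agent that follows $\pi$ but sometimes quits.

**Lemma 5 (Comparison with a subflow).** *Let $\pi_0,\dots,\pi_J$ be deterministic stationary policies, and let $\delta_j(s)=\max_aQ^{\pi_{j-1}}(s,a)-Q^{\pi_{j-1}}(s,\pi_j(s))$. Every subflow $q$ of $\pi$ satisfies $q\le d^\pi$ and*

$$\eta(\pi_J)\ge q\,r_\pi-\gamma^J-H^2\sum_{j=1}^JqD_{\pi_j}\delta_j.$$

*Proof.* Let $k=dq/d\bar q\in[0,1]$. Define $\bar q_0=(1-\gamma)\rho_0$, $q_t=k\bar q_t$ and $\bar q_{t+1}=\gamma q_tP_\pi$. Iterating $q=k\bar q$ gives $q=\sum_tq_t$. Also $q_t\le(1-\gamma)\gamma^t\rho_0P_\pi^t$. Hence $q\le d^\pi$, and the terms with $t\ge J$ have total mass at most $\gamma^J$.

Write $V_j=V^{\pi_j}$ and $M_j=\max_aQ^{\pi_j}(\cdot,a)\ge V_j$. The Bellman equations give

$$V_j-V_{j-1}=HD_{\pi_j}(M_{j-1}-V_{j-1}-\delta_j).$$

Since $HD_{\pi_j}g\ge g$ for $g\ge0$,

$$V_j\ge M_{j-1}-HD_{\pi_j}\delta_j\ge(1-\gamma)r_\pi+\gamma P_\pi V_{j-1}-HD_{\pi_j}\delta_j.$$

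Take $j=J-t$ and integrate against $q_t$. Using $V_j\ge0$, $q_t\le\bar q_t$ and $q_t\le q$,

$$\bar q_tV_j\ge(1-\gamma)q_tr_\pi+\bar q_{t+1}V_{j-1}-HqD_{\pi_j}\delta_j.$$

Sum over $t<J$, drop the nonnegative term $\bar q_JV_0$, and divide by $1-\gamma$. $\square$

In DNPG, $\pi_j$ is greedy for an estimate $w$ of $w^{\pi_{j-1}}$. Therefore

$$\delta_j\in\mathcal F,\qquad\delta_j\le2\ell(\cdot,w-w^{\pi_{j-1}}). \tag{7}$$

### 4.3 Proof of Theorem 1

**Step 1: one policy retains the history.** DNPG calls Distill and Critic at most $3K$ times in total, planning included. Let $\mathcal E$ be the sum of their errors, as measured in Lemmas 1 and 2. Both lemmas apply conditionally on the past, so $\Pr(\mathcal E>\zeta)\le3K\chi/\zeta=0.05$.

Let $\mu_n$ be the state occupancy of $\pi_\theta$ at the start of round $n$, and let $\mu_{N+1}$ be the final one. Let $\mathcal B_n$ list the relays distilled before round $n$. Unroll the mixtures and use $(1-\frac1{2K})^K\ge\frac12$. On $\{\mathcal E\le\zeta\}$, for all $n$ and all $f\in\mathcal F$,

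$$\sum_{\beta\in\mathcal B_n}d^\beta f\le4K(\mu_nf+\zeta),\qquad\mu_nf\le2(\mu_{N+1}f+\zeta). \tag{8}$$

**Step 2: most rounds reach nothing new.** For the analysis only, define

$$\Lambda_n=\frac{\zeta^2}dI_d+\sum_{\beta\in\mathcal B_n}x^\beta(x^\beta)^\top.$$

Call round $n$ *quiet* if each of its $J$ relays satisfies $(x^\beta)^\top\Lambda_n^{-1}x^\beta\le1$. Any other round at least doubles $\det\Lambda_n$. By the AM–GM inequality for eigenvalues, the number of such rounds is at most

$$d\log_2(1+K/\zeta^2)\le d\log_2(1+4^L)\le N/4. \tag{9}$$

Suppose round $n$ is quiet and $\mathcal E\le\zeta$. Let $\beta$ be one of its relays and let $f\in\mathcal F$. All numbers $\langle x^{\beta'},u_f\rangle$ are nonnegative, so Cauchy–Schwarz gives

$$\langle x^\beta,u_f\rangle\le\sqrt{u_f^\top\Lambda_nu_f}\le\zeta+\sum_{\beta'\in\mathcal B_n}\langle x^{\beta'},u_f\rangle.$$

Combining this with (2), (8) and $(1-\gamma)\rho_0\le\mu_n$ gives $d^\beta f\le5K(\mu_nf+\zeta)$. By Lemma 4, the policies $\pi_1,\dots,\pi_J$ of that round satisfy, for all $f\in\mathcal F$,

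$$H\mu_nD_{\pi_j}f\le G(\mu_nf+\zeta),\qquad\gamma\|u_f\|_{\mu_n}\le G(\mu_nf+\zeta). \tag{10}$$

**Step 3: missing coverage has a witness inside the covered region.** Say that $\mu_n$ *covers* if

$$d^\beta f\le C(\mu_nf+H\lambda\sqrt d)\qquad\text{for all policies }\beta\text{ and all }f\in\mathcal F. \tag{11}$$

If $\mu_n$ covers, set $x_n=0$. Otherwise some stationary $\pi$ and some $f$ violate (11). Consider the map

$$q\mapsto(C\mu_n)\wedge\big((1-\gamma)\rho_0+\gamma qP_\pi\big)$$

on finite nonnegative measures, where $\wedge$ is the minimum of measures. It is a $\gamma$-contraction in total variation. Its fixed point $q$ is a subflow of $\pi$ with $q\le C\mu_n$.

Since $q\le d^\pi$, we have $1-q(\mathcal S)\ge d^\pi f-qf>CH\lambda\sqrt d$. Thus the measure $\bar q-q=(\bar q-C\mu_n)_+$ has mass

$$(1-\gamma)(1-q(\mathcal S))>C\lambda\sqrt d.$$

The Hahn decomposition gives a set $E$ with $\bar q(E)>C(\mu_n(E)+\lambda\sqrt d)$.

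Put $x_n=\int\phi(s,\pi)\,q(ds)$, which has norm at most 1. Let $u_E$ be the vector in (1) for the indicator of $E$. As $\bar q(E)=(1-\gamma)\rho_0(E)+\gamma\langle x_n,u_E\rangle$,

$$\gamma\langle x_n,u_E\rangle\ge(C-1)\big(\mu_n(E)+\lambda\sqrt d\big). \tag{12}$$

We make these choices as a function of $\theta$ at the start of round $n$. They are measurable because $\theta$ takes countably many values.

Call round $n$ *lucky* if its Probe output satisfies (6) for $x_n$. By Lemma 3, this has conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, more than $N/4$ rounds are lucky, except with probability $e^{-N/8}\le e^{-4}$. Together with Step 1 and (9), this shows that with probability at least $0.9$, we have $\mathcal E\le\zeta$ and some round is both quiet and lucky.

**Step 4: such a round starts from a covering policy.** Suppose that it does not. Write $\mu=\mu_n$, and take $\pi,q,E$ from Step 3. By (10),

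$$\gamma U(u_E)\le G(\mu(E)+\zeta)+\lambda\sqrt d\le2G\big(\mu(E)+\lambda\sqrt d\big).$$

With (12), this gives $U^*(x_n)\ge(C-1)/(2G)$. By (6), $|\langle x_n,u\rangle|\ge36dG$.

Also $\lambda|u|\le U(u)\le11d$, so $b=\lambda\ell(\cdot,u)/(11d)$ everywhere. Hence

$$\mu b\le\lambda,\qquad qb\ge\frac{\lambda}{11d}|\langle x_n,u\rangle|>3G\lambda. \tag{13}$$

Apply Lemma 5 with the reward $\mathcal Pb$. By (7), $\mu\delta_j\le2\zeta$. Using $q\le C\mu$ and (10), the error terms in Lemma 5 total at most

$$\gamma^J+3CHJG\zeta\le\lambda.$$

Therefore, by (2) and (13),

$$d^{\pi_J}b=(1-\gamma)\rho_0b+\gamma\eta(\pi_J)\ge\bar qb-\lambda\ge qb-\lambda>2G\lambda.$$

But $\rho_0\le H\mu$, so (10) and (13) give

$$d^{\pi_J}b\le H\mu D_{\pi_J}b\le G(\lambda+\zeta)\le2G\lambda.$$

This is a contradiction, so $\mu_n$ covers.

**Step 5: coverage persists.** Put $\zeta'=H\lambda\sqrt d\ge2\zeta$. By (11) and (8),

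$$d^\beta f\le2C(\mu_{N+1}f+\zeta')\qquad\text{for all policies }\beta\text{ and all }f\in\mathcal F. \tag{14}$$

Since $2C\zeta'\le\varepsilon$, Theorem 1 follows. $\square$

### 4.4 Proof of Theorem 2

**Optimality.** Work on the event of probability at least $0.9$ from Step 3. Let $\pi$ be any stationary policy, and let $\pi_0,\dots,\pi_J$ be the planning iterates. By (7), $\mu_{N+1}\delta_j\le2\zeta\le\zeta'$. So (14) gives $d^\beta\delta_j\le4C\zeta'$ for every policy $\beta$.

Use this bound for $\beta=\pi$ and for $\beta=\pi\triangleright\pi_j$. Lemma 4 gives

$$Hd^\pi D_{\pi_j}\delta_j\le4C\zeta'+\Gamma J(4C\zeta'+\zeta)\le9C\Gamma J\zeta'.$$

Lemma 5 with $q=d^\pi$ then yields

$$\eta(\pi)-\eta(\widehat\pi)\le\zeta+9C\Gamma HJ^2\zeta'\le10C\Gamma HJ^2\zeta'=\varepsilon.$$

Stationary policies attain all occupancies, so the bound holds against every policy.

**Trajectories.** Their number is at most $(K+J)T_1+K(k_0+1)T_2+NT_3$. The parameter definitions give

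$$K=\widetilde O(dH),\qquad 1/\chi=\widetilde O\big(\Gamma^6d^{17/2}H^{17}/\varepsilon\big).$$

The total is therefore $\widetilde O(\Gamma^{14}d^{19}H^{37}/\varepsilon^2)$. Each trajectory consists of at most two geometric segments of mean length $H$.

**Memory.** The main loop holds $\theta$, $\theta'$, $u$ and the vector defining the current greedy policy. The running routine holds at most two more vectors:

- Critic holds $w_t$ and its running sum. Both lie in $2^{-p}\mathbb Z^d$ and have norm at most $T_1^2$, because $|w_t|\le t$. Its output is stored as the sum.
- Distill holds $S_t\in2^{-p}\mathbb Z^d$ with $|S_t|\le3T_2$, and $\theta^k\in(2^pT_2)^{-1}\mathbb Z^d$ with $|\theta^k|\le6\cdot2^{k_0}$. It recomputes $z_{t+1}$ from them.
- Probe holds $v_t\in2^{-p}\mathbb Z^d$ with $|v_t|\le T_3\sqrt d$.

Every coordinate and every counter therefore takes $O(\log(dH\Gamma\log A/\varepsilon))$ bits. $\square$

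## 5 Conclusion

In discounted linear MDPs with finitely many actions, polynomial-sample exploration needs neither stored trajectories nor a stored Fisher or covariance matrix. One softmax policy can regenerate the state distribution of the whole history, and one random vector per round can supply the exploration bonus. Together they give near-optimal policies at the rate $\varepsilon^{-2}$ with near-linear memory.

The result is theoretical, and we report no experiments. It remains open whether near-linear memory allows the minimax dependence on $d$ and $H$, or square-root regret.
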